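# CURSE OF DIMENSIONALITY IN STATE-DEPENDENT EXPONENTIAL TILTING FOR GAUSSIAN RARE EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential tilting is the standard way to build importance sampling (IS) estimators for rare events. For a $d$-dimensional Gaussian vector hitting an orthant whose constraints are all strictly active, Bai, Dieker, and Lam showed that a single tilt has relative second moment of order $\gamma^{d/2}$ in the rarity parameter $\gamma$. We determine the best value attainable when the vector is generated in $n$ stages, whose lengths and tilts, or mixtures of tilts, may depend on the past. For fixed $d$ and $n$, each additional stage asymptotically gains exactly a factor $2^{d/2}$. For well-conditioned orthants, the optimum is $[\Gamma/(2-\Gamma^{-1/n})^n]^{d/2}$ with $\Gamma$ within a constant factor of $\gamma$, uniformly in $d$, $n$ and $\gamma\ge2$. For these orthants and large $\gamma$, order $d(\log\gamma)^2$ stages are therefore necessary and sufficient for bounded relative error. In fixed dimension, the threshold $(\log\gamma)^2$ holds for every closed convex set that has nonempty interior and excludes the mean.

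## 1 INTRODUCTION

Estimating a tiny probability $p$ by crude Monte Carlo takes about $1/p$ replications. IS reduces this effort by sampling from another distribution and weighting the output with a likelihood ratio. The classical choice is an exponential tilting of the original distribution, or a mixture of such tiltings (Siegmund 1976; Sadowsky and Bucklew 1990). The efficiency of the resulting estimator $Z$ is governed by its relative second moment $\tilde E(Z^2)/p^2$, which is one plus the squared relative error.

Bai, Dieker, and Lam (2023) showed that this quantity can be very large in high dimensions, even for an asymptotically optimal estimator. Their Theorem 1 concerns a Gaussian vector hitting an orthant, and shows that tilting to the corner gives growth of order $\gamma^{d/2}$. They asked whether the phenomenon extends to other sets, whether strongly efficient estimators escape it, and how it can be remedied.

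The usual refinement of a single tilt is to generate the vector gradually and update the tilt along the way (Dupuis and Wang 2004; Dupuis and Wang 2007). In fixed dimension and under regularity conditions, updating increment by increment gives bounded relative error for light-tailed sums (Blanchet, Leder, and Glynn 2009). Continuous updating can give vanishing relative error for small-noise diffusions (Vanden-Eijnden and Weare 2012). Another line of work uses non-Gaussian proposals, for orthants (Botev 2017) and for sets with smooth boundaries (Li et al. 2026; Wang, Katsevich, and Tong 2026). These papers analyze particular estimators or exponential decay rates. To our knowledge, the best relative error that tilting can achieve with a given number of updates has not been determined.

In this paper we study that optimum. Let $R_n$ be the smallest relative second moment over all state-dependent tilting schemes with at most $n$ stages, and define

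$$\Psi_n(\Gamma)=\frac{\Gamma}{(2-\Gamma^{-1/n})^n}\quad(\Gamma\ge1),\qquad \Psi_n(\Gamma)=1\quad(\Gamma<1).$$

For an orthant with strictly active constraints, our main result (Theorem 4) is

$$\Psi_n(c\gamma)^{d/2}\le R_n\le\Psi_n(C\gamma)^{d/2}\qquad\text{for all }d,\ n\text{ and }\gamma\ge2,$$

where $c$ and $C$ depend only on a conditioning parameter. The order $\gamma^{d/2}$ of Bai, Dieker, and Lam is the case $n=1$. The degree $d/2$ persists for every scheme with $o(\log\gamma)$ stages, and the curse disappears at order $d(\log\gamma)^2$ stages. For fixed $d$ and $n$ we also find the exact leading constant (Theorem 3). Our lower bounds apply to arbitrary sets, and our upper bound applies to closed convex sets containing a suitable box.

A step count of the form $d\log^2(\cdot)$ also appears in the upper bounds of Benton et al. (2024) for diffusion samplers. Those bounds concern Kullback–Leibler divergence from a smoothed target, which does not control the variance of IS. Our construction uses a geometric grid, as theirs does, followed by a polynomial grid of the kind used by Geiss (2002) for discontinuous payoffs.

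Section 2 sets up the problem. Section 3 proves the bounds and applies them in fixed and growing dimension. Section 4 discusses their scope.

## 2 BACKGROUND

### 2.1 The Gaussian Problem

Let $X_\gamma\sim N(\gamma\lambda,\gamma\Sigma)$ with $\Sigma$ positive definite, and let $\mathscr E\subset\mathbb R^d$ be a Borel set of positive volume. The target is $p=p_\gamma=P(X_\gamma/\gamma\in\mathscr E)$. With a standard Brownian motion $W$, we can write

$$p=P(W_\gamma\in K),\qquad K=\gamma D,\qquad D=\Sigma^{-1/2}(\mathscr E-\lambda).$$

Let $\phi_t$ be the $N(0,tI)$ density and $h_\tau(x)=P(x+W_\tau\in K)$. We write $P^*$ and $E^*$ for probability and expectation given $W_\gamma\in K$. For $g\ge0$ and $0<\tau\le\gamma$,

$$Eg(W_{\gamma-\tau})=p\,E^*\frac{g(W_{\gamma-\tau})}{h_\tau(W_{\gamma-\tau})},\qquad W_{\gamma-\tau}=\Big(1-\frac\tau\gamma\Big)W_\gamma+\sqrt{\tau\Big(1-\frac\tau\gamma\Big)}\,\xi,\tag{1}$$

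where $\xi$ is standard normal and independent of $W_\gamma$, also under $P^*$.

The *orthant problem* is the case $\mathscr E=\{x:x\ge a\}$ with $s=\Sigma^{-1}(a-\lambda)>0$ elementwise. This condition says that all constraints are strictly active at the minimum rate point. Bai, Dieker, and Lam (2023) state their theorem for $a>\lambda$, but their proof uses $s>0$, which does not follow from $a>\lambda$ for general $\Sigma$.

For the orthant problem, put

$$\alpha=\Sigma^{-1/2}(a-\lambda),\qquad Q=\Sigma^{-1/2}\operatorname{diag}(s)^{-1},\qquad H=Q^\top Q.$$

Then $D=\alpha+Q\mathbb R_+^d$, $Q^\top\alpha=\mathbf 1$ and $|H|^{-1/2}=|\Sigma|^{1/2}\prod_is_i$, where $|\cdot|$ of a matrix is its determinant. Substituting $W_\gamma=\gamma\alpha+QY$ gives their Lemma 2 in the form

$$p_\gamma=(2\pi\gamma)^{-d/2}|H|^{1/2}e^{-\gamma|\alpha|^2/2}J_\gamma,\qquad J_\gamma=\int_{y\ge0}e^{-\mathbf 1^\top y-y^\top Hy/(2\gamma)}\,dy.\tag{2}$$

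Under $P^*$, the density of $Y$ is proportional to this integrand. Note that $J_\gamma$ increases to $1$ as $\gamma\to\infty$.

### 2.2 State-Dependent Tilting

We index the simulation by the time that remains.

**Definition 1 (Tilting Scheme)** Start from $x_0=0$ and $\tau_0=\gamma$. At stage $k$, choose $\tau_k\in[0,\tau_{k-1})$ and a probability measure $\pi_k$ on $\mathbb R^d$ as measurable functions of the past. With $\Delta_k=\tau_{k-1}-\tau_k$, draw $x_k$ from the density

$$q_k(z)=\int\phi_{\Delta_k}(z-x_{k-1}-\theta\Delta_k)\,\pi_k(d\theta).$$

Stop at the first stage $m$ with $\tau_m=0$, and output

$$Z=\mathbb I(x_m\in K)\prod_{k=1}^m\frac{\phi_{\Delta_k}(x_k-x_{k-1})}{q_k(x_k)}.$$

The estimator is unbiased under the sampling law, whose expectation we denote by $\tilde E$. We let $R_n$ be the infimum of $\tilde E(Z^2)/p^2$ over schemes that always stop within $n$ stages, and write $r_k=\tau_k/\tau_{k-1}$. The estimator of Bai, Dieker, and Lam has one stage, with $\pi_1$ the point mass at $\alpha$.

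### 2.3 Auxiliary Facts

For $\Gamma\ge1$ we have $\log\Psi_n(\Gamma)=n\psi(n^{-1}\log\Gamma)$, where $\psi(x)=x-\log(2-e^{-x})$. The derivative $\psi'(x)=2(1-e^{-x})/(2-e^{-x})$ shows that $\psi$ is increasing and convex on $[0,\infty)$, and that

$$\psi'(x)\ge\tfrac12\min(x,1),\qquad 0\le x\psi'(x)-\psi(x)\le\min(1,2x^2).\tag{3}$$

Also, $\psi(x)\sim x^2$ as $x\to0$ and $\psi(x)\sim x$ as $x\to\infty$.

We use two published results. First, convolutions of log-concave functions are log-concave (Prékopa 1973). Second, for bounded Borel $g$,

$$-\log Ee^{-g(W_1)}=\inf_uE\Big[\frac12\int_0^1|u_t|^2dt+g\Big(W_1+\int_0^1u_t\,dt\Big)\Big],$$

where $u$ ranges over square-integrable progressively measurable controls (Boué and Dupuis 1998). Taking $g=L\,\mathbb I(x+\cdot\notin K)$ and letting $L\to\infty$ yields

$$-\log h_1(x)\le\frac12E\int_0^1|u_t|^2dt\quad\text{whenever}\quad x+W_1+\int_0^1u_t\,dt\in K\ \text{a.s.}\tag{4}$$

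## 3 STATE-DEPENDENT TILTING IN HIGH DIMENSIONS

Given its endpoint, the path is a Brownian bridge, whose $k$-th increment has variance $r_k\Delta_k$ per coordinate. Tilting can move the mean of the increment, but it cannot reduce the variance below $\Delta_k$. We first show that every scheme pays for this mismatch. We then construct schemes that pay little else, and apply both results to orthants.

### 3.1 Lower Bounds for Arbitrary Sets

The following test function detects the mismatch.

**Lemma 1** For $\Delta>0$, $c\in\mathbb R^d$ and $\eta\in\mathbb R_+^d$, let

$$T(z)=\prod_{i=1}^d(1+2\eta_i)^{1/4}\exp\Big\{-\frac{\eta_i(z_i-c_i)^2}{2\Delta}\Big\}.$$

Then $\int T^2q\le1$ for every mixture $q$ of Gaussian densities with covariance $\Delta I$. If $\zeta\sim N(c+b,r\Delta I)$ with $r\ge0$, then

$$ET(\zeta)\ge\prod_{i=1}^d(1+2\eta_i)^{1/4}(1+r\eta_i)^{-1/2}\exp\Big\{-\frac{\eta_ib_i^2}{2\Delta}\Big\}.$$

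*Proof.* For a scalar standard normal $\xi$,

$$Ee^{-\eta(b+\sqrt r\xi)^2/2}=(1+r\eta)^{-1/2}e^{-\eta b^2/(2+2r\eta)}.$$

Applied coordinatewise, this gives the second claim. Applied with $2\eta_i$ and $r=1$ to each component of $q$, it gives the first. □

**Theorem 1** Let $\mathscr E$ be any Borel set of positive volume, and let $v_1,\dots,v_d$ be the eigenvalues of the covariance matrix of $W_\gamma$ under $P^*$. For all $n\ge1$ and $\gamma>0$,

$$\text{(a)}\quad R_n\ge2^{-nd/2}\,\frac{p_{2\gamma}}{p_\gamma^2},\qquad\qquad\text{(b)}\quad R_n\ge\prod_{i=1}^d\Psi_n\Big(\frac{\gamma}{4ev_i}\Big)^{1/2}.$$

*Proof.* (a) We show by induction on $j$ that a scheme started at $x$, with remaining time $\tau$ and at most $j$ stages, has second moment at least

$$2^{-jd/2}\int_K\phi_{\tau/2}(y-x)\,dy.\tag{5}$$

At $x=0$ and $\tau=\gamma$ the integral equals $p_{2\gamma}$, so this suffices. We use the identity $\phi_\tau^2=(4\pi\tau)^{-d/2}\phi_{\tau/2}$.

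Let $q$ be the density of the first stage. If this stage is also the last, then $q\le(2\pi\tau)^{-d/2}$. Hence $\int_K\phi_\tau(y-x)^2/q(y)\,dy$ is at least (5) with $j=1$.

Otherwise the stage has length $\Delta=(1-r)\tau$ with $0<r<1$. Write $\phi_\Delta(z-x)\phi_{r\tau}(y-z)=\phi_\tau(y-x)f_y(z)$, where $f_y$ is a Gaussian density with covariance $r\Delta I$. Squaring gives

$$\phi_\Delta(z-x)^2\phi_{r\tau/2}(y-z)=r^{d/2}\phi_{\tau/2}(y-x)f_y(z)^2.$$

Apply Lemma 1 with $c$ the mean of $f_y$ and $\eta_i=(1-r)/r$. By the Cauchy–Schwarz inequality,

$$\int\frac{f_y^2}{q}\ge\Big(\int Tf_y\Big)^2\ge(r(2-r))^{-d/2}\ge(2r)^{-d/2}.$$

Insert the induction hypothesis at the new state $z$ and integrate over $z$ first. The last two displays give (5).

(b) Rotate coordinates so that the covariance matrix is diagonal, and let $\bar y=E^*W_\gamma$. Fix a scheme and define $\mathcal T=\prod_kT_k(x_k)$. Here $T_k$ is the function of Lemma 1 with $\Delta=\Delta_k$, center $r_kx_{k-1}+(1-r_k)\bar y$, and parameters $\eta_{ki}$ that will depend only on $\tau_{k-1}$ and $\tau_k$. Successive conditioning gives $\tilde E\mathcal T^2\le1$. Since $E^*\mathcal T=\tilde E(\mathcal TZ)/p$, we obtain

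$$\tilde E(Z^2)/p^2\ge(E^*\mathcal T)^2.\tag{6}$$

Under $P^*$, given the past and $W_\gamma=y$, the Markov property of the bridge gives

$$x_k\sim N\big(r_kx_{k-1}+(1-r_k)y,\ r_k\Delta_kI\big).$$

By Lemma 1, the corresponding conditional mean $\mu_k$ of $T_k(x_k)$ satisfies

$$\log\mu_k\ge\sum_i\Big[\frac14\log(1+2\eta_{ki})-\frac12\log(1+r_k\eta_{ki})-\frac{\eta_{ki}(1-r_k)}{2\tau_{k-1}}(y_i-\bar y_i)^2\Big].\tag{7}$$

Let $\Gamma_i=\gamma/(4ev_i)$. If $\Gamma_i\le1$, take $\beta_i=0$ and $\eta_{ki}=0$ for all $k$. Otherwise put $\varepsilon=4v_i$, $\delta=n^{-1}\log\Gamma_i$ and $\beta_i=1-e^{-\delta}$. For stages with $\tau_{k-1}>\varepsilon$, set

$$\ell_k=\log\frac{\tau_{k-1}}{\max(\tau_k,\varepsilon)},\qquad\eta_{ki}=\beta_ie^{\ell_k}.$$

For the other $k\le n$, including unused stages, set $\ell_k=\eta_{ki}=0$. On every path, $\sum_k\ell_k=\log(\gamma/\varepsilon)=n\delta+1$.

Consider the convex function $\Lambda(\ell)=\log(1+2\beta_ie^\ell)-2\log(1+\beta_i)$. It satisfies $\Lambda(0)\le0$, $\Lambda(\delta)=\psi(\delta)$ and $\Lambda'(\delta)=2\beta_i/(1+\beta_i)\ge\beta_i$. As $r_k\eta_{ki}\le\beta_i$, the first two terms in the bracket of (7), summed over $k$, are at least

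$$\frac14\sum_{k=1}^n\Lambda(\ell_k)\ge\frac14\big(n\psi(\delta)+\beta_i\big).$$

For the last term,

$$\sum_k\frac{\eta_{ki}(1-r_k)}{\tau_{k-1}}=\beta_i\sum_{k:\,\tau_{k-1}>\varepsilon}\frac{1-r_k}{\max(\tau_k,\varepsilon)}\le\frac{2\beta_i}{\varepsilon}.$$

Indeed, the summands with $\tau_k>\varepsilon$ equal $1/\tau_k-1/\tau_{k-1}$ and telescope, and the one remaining summand is at most $1/\varepsilon$. Hence, on every path,

$$\sum_k\log\mu_k\ge g(y):=\frac14\sum_i\Big[\log\Psi_n(\Gamma_i)+\beta_i-\beta_i\frac{(y_i-\bar y_i)^2}{v_i}\Big].$$

Given $W_\gamma=y$, the ratio $\mathcal T/\prod_k\mu_k$ has mean one, so $E^*(\mathcal T\mid W_\gamma=y)\ge e^{g(y)}$. By Jensen's inequality, $E^*\mathcal T\ge e^{E^*g(W_\gamma)}=\prod_i\Psi_n(\Gamma_i)^{1/4}$. Now apply (6). □

### 3.2 Upper Bounds for Convex Sets

In this subsection $D$ is closed and convex with nonempty interior. We fix a deterministic grid $\gamma=\tau_0>\dots>\tau_n=0$ and use one tilt per stage. Since $\phi_t(z)^2/\phi_t(z-\theta t)=e^{|\theta|^2t}\phi_t(z+\theta t)$, the optimal second moment obeys a dynamic program, as in Dupuis and Wang (2004). Set $M(0,x)=\mathbb I(x\in K)$ and

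$$M(\tau,x)=\inf_\theta e^{|\theta|^2t}\,EM(\tau_k,x-\theta t+W_t),\qquad\tau=\tau_k+t\in(\tau_k,\tau_{k-1}].\tag{8}$$

The proof of Lemma 2 shows that the infimum is attained at a smooth function of $x$. Thus $R_n\le M(\gamma,0)/p^2$.

Unbiasedness and the choice $\theta=0$ give $h_\tau^2\le M(\tau,\cdot)\le h_\tau$. In the last stage, tilting to the nearest point of $K$ bounds the likelihood ratio on $K$ by $e^{-\operatorname{dist}(x,K)^2/(2\tau)}$. Therefore

$$M(\tau,x)\le e^{-\operatorname{dist}(x,K)^2/(2\tau)}h_\tau(x),\qquad0<\tau\le\tau_{n-1}.\tag{9}$$

Let $F=-\frac12\log M\ge0$, and let $\rho(\tau)=\tau/(2\tau-\tau_k)$ for $\tau\in(\tau_k,\tau_{k-1}]$. The next lemma compares holding the tilt fixed with lowering the noise variance from $1$ to $\rho$.

**Lemma 2** On each set $(\tau_k,\tau_{k-1}]\times\mathbb R^d$, the function $F$ is smooth, $0\preceq\nabla^2F\preceq I/\tau$, and

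$$\partial_\tau F+\tfrac12|\nabla F|^2\ge\tfrac12\rho(\tau)\operatorname{tr}\nabla^2F.\tag{10}$$

Moreover,

$$\liminf_{\tau\downarrow\tau_k,\ x'\to x}F(\tau,x')\ge F(\tau_k,x),\tag{11}$$

and for $k<n$,

$$\sqrt{M(\tau_{k-1},x)}\le(r_k(2-r_k))^{-d/4}\,E\sqrt{M(\tau_k,x+W_{\Delta_k})}.\tag{12}$$

*Proof.* We argue backwards in $k$. Let $G(t,w)=-\frac12\log EM(\tau_k,w+W_t)$. For $t>0$ this function is smooth, and the heat equation gives $\partial_tG=\frac12\operatorname{tr}\nabla^2G-|\nabla G|^2$. We claim that

$$0\preceq\nabla^2G\preceq I/(\tau_k+2t).$$

The first inequality is Prékopa's theorem. The second says that $e^{|w|^2/(\tau_k+2t)-2G}$ is log-convex in $w$, and we use that mixtures of log-convex functions are log-convex. If $\tau_k=0$, this function is a mixture of exponentials of linear functions. If $\tau_k>0$, then $L(x)=e^{|x|^2/\tau_k}M(\tau_k,x)$ is log-convex by induction. Completing the square shows that the function is proportional to $EL(\tau_kw/(\tau_k+2t)+\zeta)$, for a Gaussian vector $\zeta$ whose law does not depend on $w$. This proves the claim.

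By (8),

$$F(\tau,x)=\sup_w\Big\{G(t,w)-\frac{|w-x|^2}{2t}\Big\}.$$

The objective is strongly concave. Its maximizer $w$ solves $x=w-t\nabla G(t,w)$ and is smooth in $(t,x)$. With $A=\nabla^2G(t,w)$, differentiation gives

$$\nabla F=\nabla G(t,w),\qquad\nabla^2F=A(I-tA)^{-1},\qquad\partial_\tau F=\tfrac12\operatorname{tr}A-\tfrac12|\nabla F|^2.$$

The claim now yields $0\preceq\nabla^2F\preceq I/\tau$. Hence $A=\nabla^2F(I+t\nabla^2F)^{-1}\succeq\rho\nabla^2F$, which proves (10). Since $F\ge G$ and $M(\tau_k,\cdot)$ is bounded and upper semicontinuous, Fatou's lemma gives (11).

Finally, let $\tau_k>0$. By (10) and $\operatorname{tr}\nabla^2F\le d/\tau$, the bounded function $f=e^{-F}=\sqrt M$ satisfies

$$\partial_\tau f\le\tfrac12\operatorname{tr}\nabla^2f+\frac d2\Big(\frac1{\tau_k+t}-\frac1{\tau_k+2t}\Big)f.$$

The coefficient of $f$ integrates over $0<t<\Delta_k$ to $-\frac d4\log(r_k(2-r_k))$. Itô's formula along $x+W$, with (11) at the end of the stage, gives (12). □

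The factor in (12) blows up as $r_k\to0$, so the end of the path needs a separate argument. For this we quantify the interior of $D$.

**Assumption 1** The set $D$ is closed and convex and contains $z+Q[-1,1]^d$. Here $|z|^2\le4\kappa d$, and the eigenvalues of $Q^\top Q$ lie in $[1/\kappa,\kappa]$ for some $\kappa\ge1$.

In the rest of this subsection, $C$ denotes constants that depend only on $\kappa$. Let $b(x)=\operatorname{dist}(x,(\gamma-1)D)$. By convexity $(\gamma-1)D+D=K$, so $K$ contains every translate of the box by a point of $(\gamma-1)D$. Integrating over the translate by the point nearest to $x$ gives

$$h_\tau(x)\ge(2\kappa\tau)^{-d/2}\exp\Big\{-\frac{(b(x)+3\sqrt{\kappa d})^2}{2\tau}\Big\}.\tag{13}$$

The next proof averages controls driven by noises of different amplitudes, an idea that goes back to Borell (2000).

**Lemma 3** Suppose that Assumption 1 holds, that $\gamma\ge2$, and that the grid points in $[0,1]$ are $(j/N)^4$, $j=0,\dots,N$. Then

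$$E\sqrt{M(1,W_{\gamma-1})}\le e^{Cd/N}p.$$

*Proof.* We first show that

$$-\log h_1(x)\le F(1,x)+\frac{C_0(d+b(x)^2)}{N},\tag{14}$$

with $C_0$ depending only on $\kappa$. For $0\le t<1$, put

$$\sigma(t)=\sqrt{\rho(1-t)},\qquad\hat\sigma(t)=1+N(1-\sigma(t)).$$

If $\tau\le1$ lies in $(\tau_k,\tau_{k-1}]$, then $1-\sqrt{\rho(\tau)}\le(\tau-\tau_k)/\tau\le4\tau^{-1/4}/N$. Hence $\hat\sigma(t)\le5(1-t)^{-1/4}$. We steer into $K$ under each of these two noise amplitudes, using the same Brownian motion.

First, let $U_0=x$ and $dU_t=u_t\,dt+\sigma(t)\,dW_t$, where $u_t=-\nabla F(1-t,U_t)$. The gradient is $1/\tau$-Lipschitz in space. It is locally bounded because $F\ge0$ implies $|\nabla F|^2\le2F/\tau$, and $F\le-\log h_\tau$. Thus there is a strong solution on $[0,1)$.

By (10), the process $F(1-t,U_t)+\frac12\int_0^t|u|^2$ is a nonnegative local supermartingale within each stage. By (11) and Fatou's lemma, its mean is at most $F(1,x)$ for all $t<1$. Therefore

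$$\frac12E\int_0^1|u_t|^2dt\le F(1,x),$$

and $U_t$ has a limit $U_1$. Since $F(0,\cdot)=\infty$ outside $K$, another use of (11) and Fatou's lemma shows that $U_1\in K$ a.s.

Second, let $I_j=[1-2^{-j},1-2^{-j-1})$ and $\zeta_j=Q^{-1}\int_{I_j}\hat\sigma\,dW$ for $j\ge0$. Each coordinate of $\zeta_j$ is centered Gaussian with variance at most $C2^{-j/2}$. Let $\bar\zeta_j$ be obtained by clipping each coordinate to $[-c_j,c_j]$, where $c_j=1/((j+1)(j+2))$. The inequality $(|w|-c_j)_+^2\le w^8/c_j^6$ gives

$$E|\zeta_j-\bar\zeta_j|^2\le Cd\,4^{-j}c_j^{-6}.$$

Let $y$ be the point of $(\gamma-1)D$ nearest to $x$, and define the adapted control

$$\hat u=2(y+z-x)\ \text{ on }I_0,\qquad\hat u=-2^{j+2}Q(\zeta_j-\bar\zeta_j)\ \text{ on }I_{j+1}.$$

Since $\sum_j2^{-j}c_j^{-6}<\infty$, we have $E\int_0^1|\hat u|^2\le C(d+b(x)^2)$. Since $\sum_jc_j=1$,

$$\hat U_1:=x+\int_0^1\hat u\,dt+\int_0^1\hat\sigma\,dW=y+z+Q\sum_j\bar\zeta_j\in K.$$

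Now $N\sigma+\hat\sigma=N+1$. Under unit noise, the control $(Nu+\hat u)/(N+1)$ therefore leads to $(NU_1+\hat U_1)/(N+1)$, which lies in $K$ by convexity. Inequality (4) and convexity of the cost give (14).

By (1), $b(W_{\gamma-1})\le|\xi|$ under $P^*$. If $N\ge4C_0$, then (1) and (14) give

$$E\sqrt{M(1,W_{\gamma-1})}\le p\,Ee^{C_0(d+|\xi|^2)/N}\le p\,e^{3C_0d/N}.$$

If $N<4C_0$, we use $M(1,\cdot)\le h_1$ instead. By (13), $h_1^{-1/2}\le e^{Cd+3b^2/8}$. The left-hand side is then at most $pe^{Cd}Ee^{3|\xi|^2/8}=p(2e^C)^d$, which suffices because $N$ is bounded. □

**Theorem 2** Under Assumption 1, there is a constant $C$ depending only on $\kappa$ such that

$$R_n\le\Psi_n(C\gamma)^{d/2}\qquad\text{for all }d\ge1,\ n\ge1,\ \gamma\ge2.$$

The bound is achieved with a deterministic grid and one tilt per stage.

*Proof.* Let $\alpha$ be the point of $D$ nearest to the origin, so that $|\alpha|\le2\sqrt{\kappa d}$. Taking $x=0$ and $\tau=\gamma$ in (13) gives

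$$p\ge(C\gamma)^{-d/2}e^{-\gamma|\alpha|^2/2}.\tag{15}$$

Together with (9) and $\Psi_1(\Gamma)\ge\Gamma/2$, this settles $n=1$.

For $n\ge2$, put $\ell=\log\gamma$, $\delta=\ell/n$, $\bar\delta=\min(\delta,1)$ and $N=\max(1,\lfloor1/(3\delta)\rfloor)$. Then $N\le n/2$ and $1/(6\bar\delta)\le N\le1/\bar\delta$. Use $n-N$ stages with equal ratios $r_k$ to go from $\gamma$ to $1$, followed by the grid of Lemma 3. Iterating (12) and applying that lemma gives

$$\frac2d\log R_n\le(n-N)\,\psi\Big(\frac{\ell}{n-N}\Big)+\frac CN.$$

By (3), the derivative of $m\mapsto m\psi(\ell/m)$ has absolute value at most $8\bar\delta^2$ on $[n/2,n]$. The right-hand side is thus at most $n\psi(\delta)+C_1\bar\delta$, with $C_1$ depending only on $\kappa$. By convexity and (3),

$$n\psi(\delta)+C_1\bar\delta\le n\psi(\delta+2C_1/n)=\log\Psi_n(e^{2C_1}\gamma).\qquad\square$$

### 3.3 Fixed Dimension

We now extend the leading term in Theorem 1 of Bai, Dieker, and Lam (2023) to any fixed number of stages.

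**Theorem 3** For the orthant problem and all $d\ge1$, $n\ge1$ and $\gamma>0$,

$$R_n\ge\Big(\frac{\pi\gamma}{2^n}\Big)^{d/2}|\Sigma|^{1/2}\prod_{i=1}^ds_i.$$

The ratio of the two sides tends to $1$ as $\gamma\to\infty$ with $d,n,\lambda,\Sigma,a$ fixed.

*Proof.* By (2), $p_{2\gamma}/p_\gamma^2=(\pi\gamma)^{d/2}|H|^{-1/2}J_{2\gamma}/J_\gamma^2$. The last ratio is at least one, so Theorem 1(a) gives the inequality.

For the converse, take $\tau_k=\gamma^{1-k/n}$ for $k<n$. Write $\tau=\tau_{n-1}=\gamma^{1/n}$ and $X=W_{\gamma-\tau}$. By (12), (1) and Jensen's inequality,

$$R_n\le(1+o(1))\Big(\frac{\gamma}{2^{n-1}}\Big)^{d/2}E^*V,\qquad V=\frac{M(\tau,X)}{\tau^{d/2}h_\tau(X)^2}.$$

Let $\theta=(\gamma\alpha-X)/\tau$ be the tilt that aims at the corner. By (2), all moments of $Y$ under $P^*$ stay bounded. Hence (1) shows that $\theta\to\alpha$ in $L^q(P^*)$ for every finite $q$. Using this tilt in (8) gives

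$$V\le(2\pi)^{d/2}|H|^{-1/2}\,\frac{\int_{y\ge0}e^{-2\theta^\top Qy-y^\top Hy/(2\tau)}dy}{\big(\int_{y\ge0}e^{-\theta^\top Qy-y^\top Hy/(2\tau)}dy\big)^2}.$$

Since $Q^\top\theta\to\mathbf 1$ and $\tau\to\infty$, the right-hand side tends in probability to $(\pi/2)^{d/2}|H|^{-1/2}$.

It remains to check uniform integrability. Let $w$ be the point of $K$ nearest to $X$, so that $|w-X|\le\tau|\theta|$. The set $K$ contains $w+Q[0,(1+|\theta|)^{-1}]^d$. For $\tau\ge1$ it follows that

$$h_\tau(X)\ge c\,\tau^{-d/2}(1+|\theta|)^{-d}e^{-|w-X|^2/(2\tau)},$$

with $c>0$ independent of $\gamma$. By (9), $V\le c^{-1}(1+|\theta|)^d$, which is bounded in $L^2(P^*)$. Therefore $\limsup E^*V\le(\pi/2)^{d/2}|H|^{-1/2}$, as required. □

For $n=1$, this lower bound removes the correction factor, smaller than one, from the lower bound of Bai, Dieker, and Lam. It also holds for every mixture of tilts. To leading order, each further stage has the effect of halving $\gamma$.

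With a growing number of stages, the same threshold appears for general convex sets.

**Corollary 1** Fix $d$, $\lambda$, $\Sigma$ and a closed convex set $\mathscr E$ with nonempty interior and $\lambda\notin\mathscr E$. Let $n=n(\gamma)$ and $\gamma\to\infty$. Then $R_n$ stays bounded if and only if $\liminf n/(\log\gamma)^2>0$. Moreover, $R_n\to1$ if and only if $n/(\log\gamma)^2\to\infty$.

*Proof.* Assumption 1 holds for some $\kappa$, and the point $\alpha$ of $D$ nearest to the origin is nonzero. Under $P^*$, the overshoot $S=\alpha^\top(W_\gamma-\gamma\alpha)$ is nonnegative. The Gaussian tail bound and (15) give $P^*(S>t)\le(C\gamma)^{d/2}e^{-t}$. Hence $\min_iv_i=O((\log\gamma)^2)$. For large $\gamma$, Theorems 1(b) and 2 give

$$\Psi_n(\sqrt\gamma)^{1/2}\le R_n\le\Psi_n(C\gamma)^{d/2}.$$

Since $\psi(x)$ is of order $\min(x,x^2)$, the logarithms of both bounds are of order $\min\{\log\gamma,(\log\gamma)^2/n\}$. □

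### 3.4 When Dimension and Rarity Vary Together

For orthants, our two bounds match uniformly in the dimension.

**Theorem 4** Consider the orthant problem, and suppose that the eigenvalues of $H=\operatorname{diag}(s)^{-1}\Sigma^{-1}\operatorname{diag}(s)^{-1}$ lie in $[1/\kappa,\kappa]$. There is a constant $C$ depending only on $\kappa$ such that, for all $d\ge1$, $n\ge1$ and $\gamma\ge2$,

$$\Psi_n\Big(\frac{\gamma}{8e\kappa}\Big)^{d/2}\le R_n\le\Psi_n(C\gamma)^{d/2}.$$

*Proof.* We have $|\alpha|^2=\mathbf 1^\top H^{-1}\mathbf 1\le\kappa d$. Assumption 1 therefore holds with $z=\alpha+Q\mathbf 1$, and Theorem 2 gives the upper bound.

Let $Y'$ have independent standard exponential coordinates. By (2), the law of $Y$ under $P^*$ is that of $Y'$ reweighted by a decreasing function of $Y'^\top HY'$. Such a reweighting lowers the mean of this quadratic form, so

$$\sum_iv_i\le E^*(Y^\top HY)\le E(Y'^\top HY')\le2\kappa d.$$

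The function $v\mapsto\log\Psi_n(\gamma/(4ev))$ is convex and nonincreasing, being a convex nondecreasing function of $-\log v$. Theorem 1(b) and Jensen's inequality give the lower bound. □

For $\gamma\ge(8e\kappa)^2$, the theorem shows that $\log R_n$ is within constant factors, depending only on $\kappa$, of

$$d\,\min\Big\{\log\gamma,\ \frac{(\log\gamma)^2}{n}\Big\}.$$

In this range, bounded relative error is attainable exactly when $n$ is at least of order $d(\log\gamma)^2$.

Now let $\gamma\to\infty$ with $\kappa$ fixed. Because $x\psi'(x)/\psi(x)$ is bounded, the theorem gives $\log R_n\sim\frac d2\log\Psi_n(\gamma)$, however $d$ and $n$ vary. There are three regimes:

| Number of stages | $\log R_n$ is asymptotic to |
|---|---|
| $n/\log\gamma\to0$ | $\frac d2\log\gamma$ |
| $n/\log\gamma\to t\in(0,\infty)$ | $\frac d2\big[1-t\log(2-e^{-1/t})\big]\log\gamma$ |
| $n/\log\gamma\to\infty$ | $d(\log\gamma)^2/(2n)$ |

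In particular, if $n\sim t\,d(\log\gamma)^2$ for some $t>0$, then $R_n\to e^{1/(2t)}$.

**Example 1** Take $\lambda=\mathbf 0$, $\Sigma=I$ and $a=x\mathbf 1$ with $x>0$ fixed, as in the example of Bai, Dieker, and Lam (2023). Here $H=x^{-2}I$, and Theorem 3 reads $R_n\ge(\pi\gamma x^2/2^n)^{d/2}$. For $x=1$, $\gamma=100$ and $d=20$, every four-stage scheme has relative second moment above $8\times10^{12}$.

For any fixed $\gamma\ge2$, Theorem 4 shows that $n=d$ stages keep the relative error bounded as $d\to\infty$. The recursion (8) factorizes over coordinates in this example, so the required tilts come from a single one-dimensional recursion.

## 4 CONCLUSION AND DISCUSSION

We have determined how the curse of dimensionality for Gaussian orthants depends on the number of times the tilt is updated. For well-conditioned orthants with strictly active constraints and large $\gamma$, order $\log\gamma$ stages are needed to lower the degree $d/2$. Order $d(\log\gamma)^2$ stages are necessary and sufficient to bound the relative error. Mixtures and adaptive stage lengths can improve at most the constant multiplying $\gamma$ in Theorem 4.

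These results count stages, and they do not bound the cost of solving (8) for correlated problems. The lower bounds concern the path likelihood ratio of Definition 1, so they do not cover proposals that truncate or rescale the increments. Natural next questions are whether inexpensive tilts attain the same stage count, what replaces Theorem 4 for ill-conditioned problems, and whether a similar law holds for non-Gaussian increments.
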